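# Exact architecture recovery for $k$-degree neural networks via scale regularization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Scale regularization with the Frobenius norm is known to control the prediction error of $k$-degree neural networks. We ask whether it also finds the architecture. For power activations, any depth and any fixed amount of overparametrization, we show that it does for all but finitely many degrees $k>1$. With probability tending to one, every unnecessary neuron is exactly zero, and the other weights converge to those of the data-generating network. The sharp range of tuning parameters is $n^{-k/(k+1)}\ll\lambda_n\ll1$. In the lower part of this range, the squared prediction error has order $n^{-1}$ and the same limit law as if the widths were known. The proof rests on a new identifiability theorem: for transcendental $k$, the distinct neurons of a deep network are algebraically independent.

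*Keywords:* $k$-degree neural networks; scale regularization; architecture selection; identifiability; oracle property

2020 Mathematics Subject Classification: Primary 62M45; Secondary 62J02, 62F12

## 1. Introduction

Neural networks are usually fitted with more neurons than the data require, and a penalty on the weights is trusted to deal with the excess. Statistical theory measures the outcome by the prediction error. It says much less about what becomes of the unnecessary neurons.

We work with the regression model

$$y_i=g_*(\mathbf x_i)+\epsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$

where $\mathbf x_i\in\mathbb R^d$. A network with $L$ hidden layers and weights $\Theta=(W^L,\dots,W^0)$ is defined by

$$\mathbf h^0=\mathbf x,\qquad \mathbf z^l=W^{l-1}\mathbf h^{l-1},\qquad \mathbf h^l=f(\mathbf z^l),\qquad g_\Theta(\mathbf x)=z^{L+1}.\tag{1.2}$$

The activation acts coordinatewise and is either $f(t)=|t|^k$ or $f(t)=t_+^k=\max\{t,0\}^k$, with real degree $k>1$. We fit networks from the space $\mathcal A$ with hidden widths $p_1,\dots,p_L$. The function $g_*$ is computed by a *teacher* from the space $\mathcal B$ with hidden widths $1\le m_l\le p_l$. We set $m_0=d$ and $m_{L+1}=1$, and embed $\mathcal B$ in $\mathcal A$ by padding with zeros.

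Taheri *et al.* [14] introduced scale regularization for $k=1$. Chen *et al.* [1] extended it to $k>1$ with the Frobenius norm, and bounded the squared prediction error by a multiple of $n^{-1/2}\log n$. Neither paper considers the structure of the fitted network.

Known results on structure use devices designed for selection. For one hidden layer, the width is estimated consistently by information criteria [12] and by the adaptive group lasso [4]. For deep networks, Sun *et al.* [13] use a sparsity prior and assume an identifiability condition. Identifiability itself has been proved for deep sigmoidal networks [2, 17], for certain ReLU networks of a given architecture [10], and for polynomial networks under conditions linking the degree to the widths [3, 6, 15].

**Motivation and definition of architecture recovery.** The squared Frobenius norm is smooth and does not single out any group of weights. However, a neuron whose weights have size $s$ costs $s^2$ and changes the output by $s^{k+1}$. On its contribution to the output, the penalty therefore acts as a bridge penalty with exponent $2/(k+1)<1$. Hidden sparsity of this kind is familiar from [9, 18]. In linear regression, bridge penalties select variables without the irrepresentable condition needed by the lasso [5, 7, 19]. This suggests that the estimator of [1] may already choose the width of every layer.

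**Definition 1.1.** (*Live neurons and recovery.*) Neuron $j$ of hidden layer $l$ consists of row $j$ of $W^{l-1}$ and column $j$ of $W^l$. It is *live* if these are not both zero. A *relabelling* permutes the neurons within layers and, when $f(t)=|t|^k$, may change the signs of their rows. Estimators $\hat\Theta_n\in\mathcal A$ *recover* $\theta_*\in\mathcal B$ if

- the distance from $\hat\Theta_n$ to the set of relabellings of $\theta_*$ tends to zero in probability, and
- with probability tending to one, $\hat\Theta_n$ has exactly $m_l$ live neurons in layer $l$ for every $l$.

**Novelties and contributions.** Our results are as follows.

(i) For every architecture $\mathcal A$ and all but finitely many $k>1$, scale regularization recovers every teacher that has no redundant neuron. For $f(t)=|t|^k$ nothing else is assumed about the teacher. To our knowledge, this is the first recovery theorem for all the widths of a deep network that uses only a Frobenius penalty, and identifiability is proved rather than assumed. It also covers ordinary weight decay.

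(ii) We determine exactly which tuning parameters give recovery, and we find the exact asymptotics of the error. For these teachers and the tuning of [1], the squared error has order $n^{-1}\log^2n$, the square of the bound given there. A smaller tuning parameter gives $n^{-1}$.

(iii) For transcendental $k$, we prove identifiability against competitors of every finite width, from the values of the network on any open set.

Section 2 gives the statistical results under two regularity conditions. Section 3 verifies these conditions. Section 4 discusses limitations, and Appendix A contains the proofs.

## 2. Framework and recovery guarantee

### 2.1. Scale regularization and regular teachers

Write $\langle\psi,\psi'\rangle_n=n^{-1}\sum_i\psi(\mathbf x_i)\psi'(\mathbf x_i)$, with norm $\|\cdot\|_n$, and use the same notation for the vectors $y$ and $\epsilon$. The estimator of [1] is

$$(\hat\kappa,\hat\Omega)\in\mathop{\arg\min}_{\kappa\ge0,\ \|\Omega\|_F\le1}\big\{\|y-\kappa g_\Omega\|_n^2+\lambda_n\kappa\big\}.$$

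For $c\ge 0$ we have $g_{c\Theta}=c^Dg_\Theta$, where $D=1+k+\dots+k^L$. Hence $\hat\kappa^{1/D}\hat\Omega$ solves

$$\hat\Theta_n\in\mathop{\arg\min}_{\Theta\in\mathcal A}\big\{\|y-g_\Theta\|_n^2+\lambda_n\|\Theta\|_F^\beta\big\}\tag{2.1}$$

with $\beta=D$. We study (2.1) for any fixed $\beta>0$, any $\lambda_n>0$ and any measurable choice of minimizer. The case $\beta=2$ is weight decay.

**Assumption 2.1.** The inputs are non-random points of a compact set $\mathcal X$, and their empirical distribution converges weakly to a distribution $\mu$ with support $\mathcal X$. The $\epsilon_i$ are i.i.d., centered and sub-Gaussian, with variance $\sigma^2>0$.

By conditioning, this covers bounded i.i.d. inputs that are independent of the noise. It also allows $\lambda_n$ to depend on the inputs, as it does in [1].

Attach a real number $u_j^l$ to every hidden neuron, and put $u^0=0$ and $u^{L+1}=0$. The *rescaling*

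$$R_u\colon\ W_{ij}^l\mapsto \exp(u_i^{l+1}-ku_j^l)\,W_{ij}^l\tag{2.2}$$

does not change the function computed. For $\theta_*\in\mathcal B$ with entries $W^l_{ij}$, let $T\subset\mathcal B$ be the space of arrays $((u_i^{l+1}-ku_j^l)W_{ij}^l)$, which is tangent to the rescalings. Let $J(\mathbf x)$ be the gradient of $\theta\mapsto g_\theta(\mathbf x)$ on $\mathcal B$ at $\theta_*$.

**Definition 2.1.** A teacher $\theta_*\in\mathcal B$ whose neurons are all live is *regular* if the following hold.

(R1) Every $\Theta\in\mathcal A$ with $g_\Theta=g_{\theta_*}$ on $\mathcal X$ and $\|\Theta\|_F\le\|\theta_*\|_F$ is a relabelling of $\theta_*$.

(R2) If $\dot\theta\in\mathcal B$ and $J^\top\dot\theta=0$ on $\mathcal X$, then $\dot\theta\in T$.

For the converse below, we also need an extra neuron to be able to contribute something new.

(R3) For some $\mathbf w\in\mathbb R^{m_{L-1}}$, the function $f(\mathbf w^\top\mathbf h^{L-1})$, formed from the teacher's activations, is not a linear combination of the components of $J$ on $\mathcal X$.

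### 2.2. Recovery and prediction guarantee

**Theorem 2.1.** *Let $k>1$, let Assumption 2.1 hold, and let $g_*=g_{\theta_*}$ with $\theta_*$ regular. If*

$$\lambda_n\to0\qquad\text{and}\qquad n^{k/(k+1)}\lambda_n\to\infty,\tag{2.3}$$

*then $\hat\Theta_n$ recovers $\theta_*$. Conversely, if $p_L>m_L$ and (R3) holds, then recovery implies (2.3).*

The threshold agrees with that of Knight and Fu [7] for a linear model with bridge exponent $2/(k+1)$. Here, however, the fitted model is singular at the truth, and the unnecessary neurons range over a continuum.

To describe the error, put

$$\Sigma=\int JJ^\top\,d\mu,\qquad \mathbf b=\frac\beta2\|\theta_*\|_F^{\beta-2}\theta_*,\qquad r_*=\sum_{l=0}^Lm_{l+1}m_l-\sum_{l=1}^Lm_l,$$

and let $\Sigma^+$ be the pseudoinverse of $\Sigma$.

**Theorem 2.2.** *Assume the hypotheses of the first part of Theorem 2.1, including (2.3). Let $\mathcal E_n$ be either the squared prediction error $\|g_{\hat\Theta_n}-g_*\|_n^2$ or the excess risk $\int(g_{\hat\Theta_n}-g_*)^2d\mu$. Then $\mathcal E_n=O_P(n^{-1}+\lambda_n^2)$. Moreover:*

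*(a) if $\sqrt n\lambda_n\to0$, then $n\mathcal E_n$ converges in distribution to $\sigma^2\chi^2_{r_*}$;*

*(b) if $\sqrt n\lambda_n\to\infty$, then $\mathcal E_n/\lambda_n^2$ converges in probability to $\mathbf b^\top\Sigma^+\mathbf b>0$.*

**Remark 2.1.** The limit in (a) is the usual one for least squares with $r_*$ free parameters. It does not involve the fitted widths $p_l$. The tuning in [1, Corollary 3.1] has order $n^{-1/2}\log n$ and falls under (b).

**Remark 2.2.** The restriction $k>1$ is essential. For $k=1$, a neuron $(\mathbf w,\mathbf v)$ can be replaced by two copies of $(\mathbf w,\mathbf v)/\sqrt2$ without changing the function or the norm. The objective then does not determine the number of live neurons.

## 3. Example: reduced networks of arbitrary depth

Call a network *reduced* if every hidden neuron has a non-zero row and a non-zero column, and no two neurons of the same layer have proportional rows. For $f(t)=|t|^k$, every network that is not identically zero can be reduced by deleting and merging neurons.

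**Assumption 3.1.** The teacher $\theta\in\mathcal B$ is reduced, and $\mathcal X$ has non-empty interior. If $f(t)=t_+^k$, there is an interior point of $\mathcal X$ at which all hidden pre-activations $z_j^l$ of the teacher are positive.

**Theorem 3.1.** *For every architecture $\mathcal A$ there is a finite set $E$ of algebraic numbers with the following property. If $k\in(1,\infty)\setminus E$, then every teacher with $m_l\le p_l$ that satisfies Assumption 3.1 has a regular rescaling $\theta_*$. If $m_{L-1}\ge2$, then $\theta_*$ also satisfies (R3).*

The set $E$ depends on neither the teacher nor $\mathcal X$. Combining the three theorems gives our main result.

**Corollary 3.1.** *Let $k\in(1,\infty)\setminus E$, let $g_*=g_\theta$, and let Assumptions 2.1 and 3.1 hold. Under (2.3), the scale-regularized estimator recovers $\theta_*$, and the conclusions of Theorem 2.2 hold. If $p_L>m_L$ and $m_{L-1}\ge2$, then (2.3) is also necessary for recovery. The same is true of (2.1) for every $\beta>0$.*

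**Remark 3.1.** Exceptional degrees do occur. If $k=2^{1/l}$ with $1\le l\le L$, a chain of $l$ neurons maps $t>0$ to $t^2$. On the region $x_1>x_2>0$, the identity

$$(x_1+x_2)^2+(x_1-x_2)^2-2x_2^2=2x_1^2$$

then gives two reduced teachers with the same function. Their first $l$ layers have width three and width one, respectively, so they cannot both be recovered. Thus $2^{1/l}\in E$ whenever $d\ge2$ and $p_1,\dots,p_l\ge3$.

With one hidden layer, the kinks of the rectified activation remove this obstruction. The next result includes the squared ReLU.

**Proposition 3.1.** *Let $L=1$, $d\ge2$ and $f(t)=t_+^k$, with any $k>1$. Let $g_*=\sum_{j=1}^{m_1}a_jf(\mathbf w_j^\top\mathbf x)$, where $a_j\ne0$ and the unit vectors $\mathbf w_j$ are pairwise non-proportional. Suppose that each hyperplane $\mathbf w_j^\perp$ meets the interior of $\mathcal X$. If $k$ is an integer, suppose also that no non-empty subsum of $\sum_ja_j(\mathbf w_j^\top\mathbf x)^k$ is the zero polynomial. Then, for every $p_1\ge m_1$, a rescaling of this teacher is regular and satisfies (R3).*

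## 4. Discussion

For $k>1$, a Frobenius penalty can select the widths of all layers and estimate the remaining weights at the parametric rate in a single minimization.

The results have three limitations. First, they concern global minimizers, with the teacher and the fitted widths fixed as $n\to\infty$, and the limits are not claimed to be uniform in the teacher. Second, for deep networks with exceptional degree, including $k=2$, Theorems 2.1 and 2.2 apply only when regularity can be checked separately. Third, our proof that $E$ is finite is not effective. It would be interesting to know whether every exceptional degree has an integer among its powers $k,\dots,k^L$.

## Appendix A. Proofs in Sections 2 and 3

### A.1. Proofs of Theorems 2.1 and 2.2

Throughout, $c$ and $C$ are positive constants that do not depend on $n$ and may change from line to line. We drop the subscript from $\|\cdot\|_F$, write $\|\cdot\|_\infty$ for the supremum norm on $\mathcal X$, and put

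$$q=\frac2{k+1}<1,\qquad\lambda=\lambda_n,\qquad\delta=n^{-1/2}+\lambda,\qquad\hat g=g_{\hat\Theta}.$$

The objective is invariant under relabelling, so we replace $\hat\Theta=\hat\Theta_n$ by its relabelling closest to $\theta_*$.

Call the inputs, the output and the first $m_l$ neurons of each layer *core* units. Call the other neurons *surplus*. Write $\Theta=(\theta,\xi)$, where $\theta\in\mathcal B$ contains the weights between core units and $\xi$ contains all other weights.

Let $B\subset\mathcal A$ be the ball about the origin of radius $\|\theta_*\|+2$, and define

$$\mathcal K=\Big\{\int_0^1v^\top\nabla g_{(1-t)\Gamma+t\Gamma'}\,dt:\ \Gamma,\Gamma'\in B,\ \|v\|\le1\Big\},$$

where $\nabla$ is the gradient in the weights. Then $t\mathcal K\subset\mathcal K$ for $|t|\le1$, and

$$g_{\Gamma'}-g_\Gamma\in\|\Gamma'-\Gamma\|\,\mathcal K\qquad(\Gamma,\Gamma'\in B).\tag{A.1}$$

**Lemma A.1.** *The class $\mathcal K$ is uniformly bounded on $\mathcal X$, and for $0<r\le t$,*

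$$\mathbb E\sup\big\{|\langle\epsilon,\psi\rangle_n|:\ \psi\in t(\mathcal K+\mathcal K),\ \|\psi\|_n\le r\big\}\le Cr\sqrt{\frac{\log(2t/r)}n}.$$

*In particular, $Z_n:=\sup_{\psi\in\mathcal K}|\langle\epsilon,\psi\rangle_n|=O_P(n^{-1/2})$.*

*Proof.* Pre-activations and activations are bounded and Lipschitz in $\Gamma\in B$, uniformly on $\mathcal X$. The derivative $f'$ is locally Hölder with exponent $\min\{1,k-1\}$. By the chain rule, $\Gamma\mapsto\nabla g_\Gamma$ is bounded and Hölder on $B$ in the supremum norm.

Thus $\mathcal K+\mathcal K$ is a Hölder image of a bounded finite-dimensional set. Its covering number at scale $u\le1$ is at most $(2/u)^C$. Dudley's inequality [16, Theorem 8.1.3] bounds the expectation by

$$Cn^{-1/2}\int_0^r\sqrt{\log(2t/u)}\,du,$$

which gives the first claim. For the second, take $r=t$ to be a large constant. □

**Lemma A.2.** *If $\|\theta\|\le\|\theta_*\|+1$ and $\|\xi\|\le1$, then $g_{(\theta,\xi)}-g_\theta\in\|\xi\|^{k+1}\mathcal K$.*

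*Proof.* Let $s=\|\xi\|>0$. Multiply the row of each surplus neuron by $s^{-1}$ and its column by $s^k$, and call the result $\Gamma'$. This is a rescaling. It multiplies core-to-surplus weights by $s^{-1}$, surplus-to-surplus weights by $s^{k-1}$, and surplus-to-core weights by $s^k$. Hence $\Gamma'\in B$.

Obtain $\Gamma$ from $\Gamma'$ by setting the surplus-to-core weights to zero. Then $g_\Gamma=g_\theta$ and $\|\Gamma'-\Gamma\|\le s^{k+1}$. Now apply (A.1). □

For $\Theta=(\theta,\xi)$, put $a=\|\xi\|^{k+1}$ and $\Delta=\|g_\Theta-g_*\|_n$. Note that $\|\xi\|^2=a^q$.

**Lemma A.3.** *Let $\theta_*$ be regular. Then $\Sigma$ has kernel $T$ and rank $r_*$, and $\mathbf b\in T^\perp$. Near $\theta_*$ there is a continuous map $\theta\mapsto\zeta\in T^\perp$, vanishing at $\theta_*$, such that*

$$\|g_\theta-g_*-J^\top\zeta\|_\infty=o(\|\zeta\|).\tag{A.2}$$

*Moreover, for all large $n$ and all $\Theta$ in a fixed neighbourhood $\mathcal U$ of $\theta_*$ in $\mathcal A$,*

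$$g_\Theta-g_*\in C(\Delta+a)(\mathcal K+\mathcal K),\tag{A.3}$$

$$\|\Theta\|^\beta-\|\theta\|^\beta\ge ca^q,\qquad\|\Theta\|^\beta-\|\theta_*\|^\beta\ge ca^q-C\Delta.\tag{A.4}$$

*Proof.* Every hidden neuron of $\theta_*$ has a non-zero row. Otherwise, deleting it would lower the norm and contradict (R1). Starting from $u^0=0$ and proceeding layer by layer, we see that $u\mapsto((u_i^{l+1}-ku_j^l)W_{ij}^l)$ is injective. Hence $\dim T=\sum_{l=1}^Lm_l$.

Since $J$ is continuous and $\mu$ has support $\mathcal X$, (R2) gives $\ker\Sigma=T$. By (R1), $\|R_u\theta_*\|\ge\|\theta_*\|$ for all $u$. Differentiating at $u=0$ gives $\mathbf b\in T^\perp$.

The map $(u,\zeta)\mapsto R_u(\theta_*+\zeta)$, with $\zeta\in T^\perp$, has an invertible derivative at the origin. The inverse function theorem defines $(u,\zeta)$ as a continuous function of $\theta$ near $\theta_*$. Since $g_\theta=g_{\theta_*+\zeta}$, (A.2) follows.

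The matrices $n^{-1}\sum_iJ(\mathbf x_i)J(\mathbf x_i)^\top$ converge to $\Sigma$. For large $n$ and small $\mathcal U$, (A.2) and Lemma A.2 therefore give

$$\|\zeta\|\le C\|g_\theta-g_*\|_n\le C(\Delta+a).$$

Together with (A.1) and Lemma A.2, this proves (A.3).

The first inequality in (A.4) follows from $\|\Theta\|^2=\|\theta\|^2+a^q$. Also,

$$\|\theta\|\ge\|R_u\theta_*\|-C\|\zeta\|\ge\|\theta_*\|-C(\Delta+a),$$

so $\|\Theta\|^\beta-\|\theta_*\|^\beta\ge ca^q-C(\Delta+a)$. Since $q<1$, the term $Ca$ is absorbed by $ca^q$ after shrinking $\mathcal U$. □

**Lemma A.4.** *Suppose that $\hat\Theta$ recovers a regular $\theta_*$. Then $\lambda\to0$ and, with $S_n=\langle\epsilon,J\rangle_n$,*

$$\big\|\hat g-g_*-J^\top\Sigma^+(S_n-\lambda\mathbf b)\big\|_\infty=o_P(\delta).\tag{A.5}$$

*Proof.* Near $\theta_*$ all core neurons are live. Recovery therefore implies that $\hat\Theta=(\hat\theta,0)$ with probability tending to one. On this event, the first-order condition in the core weights is

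$$\langle y-\hat g,\nabla_\theta g_{\hat\theta}\rangle_n=\frac{\lambda\beta}2\|\hat\theta\|^{\beta-2}\hat\theta=\lambda(\mathbf b+o_P(1)).$$

The components of $\nabla_\theta g_{\hat\theta}-J$ lie in $\mathcal K+\mathcal K$ and have supremum norm $o_P(1)$. By Lemma A.1 with $r\downarrow0$, their inner products with $\epsilon$ are $o_P(n^{-1/2})$. Using (A.2), we obtain

$$S_n-\Sigma\hat\zeta+o_P(n^{-1/2}+\|\hat\zeta\|)=\lambda(\mathbf b+o_P(1)).$$

The left side is $o_P(1)$ and $\mathbf b\ne0$, so $\lambda\to0$. Since $\Sigma$ is invertible on $T^\perp$, we get $\hat\zeta=\Sigma^+(S_n-\lambda\mathbf b)+o_P(\delta)$. Now apply (A.2) again. □

*Proof of Theorem 2.1.* In Steps 1–3 we assume (2.3). Since $(2-q)/2=k/(k+1)$, it implies

$$\delta^{2-q}=o(\lambda).\tag{A.6}$$

*Step 1: consistency.* Comparison with the zero network gives $\lambda\|\hat\Theta\|^\beta\le\|y\|_n^2$. Hence $\|\hat\Theta\|\le n^{1/\beta}$ with probability tending to one. On this ball, homogeneity shows that $\Theta\mapsto g_\Theta$ is Lipschitz in the supremum norm with constant at most $n^C$. The functions $\psi=g_\Theta-g_*$ therefore have a $1/n$-net of size at most $n^C$.

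For fixed $\psi$ and $t>0$, the Chernoff bound gives

$$\mathbb P\big(2\langle\epsilon,\psi\rangle_n-\tfrac14\|\psi\|_n^2>t/n\big)\le e^{-ct}.$$

A union bound over the net, together with $\|\epsilon\|_n=O_P(1)$, shows that

$$\sup_{\|\Theta\|\le n^{1/\beta}}\big\{2\langle\epsilon,g_\Theta-g_*\rangle_n-\tfrac12\|g_\Theta-g_*\|_n^2\big\}=O_P(n^{-1}\log n).$$

From now on, $a$ and $\Delta$ are evaluated at $\hat\Theta$. Comparison with $\theta_*$ gives

$$\Delta^2+\lambda\big(\|\hat\Theta\|^\beta-\|\theta_*\|^\beta\big)\le2\langle\epsilon,\hat g-g_*\rangle_n.\tag{A.7}$$

Since $n^{-1}\log n=o(\lambda)$ and $\lambda\to0$, it follows that $\|\hat\Theta\|\le\|\theta_*\|+o_P(1)$ and $\Delta=o_P(1)$.

By Assumption 2.1 and equicontinuity, $\|g_\Theta-g_*\|_n^2\to\int(g_\Theta-g_*)^2d\mu$ uniformly on bounded sets of parameters. Compactness and (R1) now give $\hat\Theta\to\theta_*$ in probability.

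*Step 2: rate.* On the event $\hat\Theta\in\mathcal U$, (A.4) and (A.7) give

$$\Delta^2+c\lambda a^q\le2\langle\epsilon,\hat g-g_*\rangle_n+C\lambda\Delta.\tag{A.8}$$

Let $M$ be a large power of two, and suppose that

$$M\delta/2<(\Delta^2+\lambda a^q)^{1/2}\le M\delta.$$

For large $n$, (A.6) gives $a\le(M^2\delta^2/\lambda)^{1/q}\le M^{k+1}\delta$. By (A.3) and (A.8), the function $\psi=\hat g-g_*$ then satisfies

$$\psi\in CM^{k+1}\delta(\mathcal K+\mathcal K),\qquad\|\psi\|_n\le M\delta,\qquad\langle\epsilon,\psi\rangle_n\ge cM^2\delta^2.$$

By Lemma A.1 and Markov's inequality, such a $\psi$ exists with probability at most $C\sqrt{\log M}/M$. These bounds are summable over powers of two. Therefore $\Delta^2+\lambda a^q=O_P(\delta^2)$, and (A.6) gives $\Delta+a=O_P(\delta)$.

*Step 3: the surplus neurons vanish.* By Lemma A.2, $\rho=\hat g-g_{\hat\theta}$ lies in $a\mathcal K$. Comparing $\hat\Theta$ with $(\hat\theta,0)$ and using (A.4), we get

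$$c\lambda a^q\le2\langle y-\hat g,\rho\rangle_n+\|\rho\|_n^2\le C(Z_n+\Delta+a)\,a.$$

If $a>0$, this implies $c\lambda\le C(Z_n+\Delta+a)a^{1-q}$. The right side is $O_P(\delta^{2-q})=o_P(\lambda)$, so $\mathbb P(a>0)\to0$. Together with Step 1, this proves recovery.

*Step 4: the converse.* Suppose that recovery holds. Lemma A.4 gives $\lambda\to0$. Suppose, for a contradiction, that $\lambda\le Cn^{-k/(k+1)}$ along a subsequence, and restrict to it. Then $\lambda=o(n^{-1/2})$.

Take a unit vector $\mathbf w$ as in (R3). Let $\phi_\theta=f(\mathbf w^\top\mathbf h^{L-1})$, computed with the weights $\theta$, and let $\phi=\phi_{\theta_*}$. When $\hat\Theta=(\hat\theta,0)$, give a surplus neuron of layer $L$ the row $s\mathbf w$ and the outgoing weight $s$, where $s^{k+1}=n^{-1/2}$. This adds $n^{-1/2}\phi_{\hat\theta}$ to the function, and at most $C\lambda s^2\le C/n$ to the penalty. By minimality, with probability tending to one,

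$$\sqrt n\,\langle y-\hat g,\phi_{\hat\theta}\rangle_n\le C.\tag{A.9}$$

For $\theta$ near $\theta_*$, the function $\phi_\theta$ is itself a network with weights in $B$. Hence (A.1) gives $\langle\epsilon,\phi_{\hat\theta}-\phi\rangle_n=o_P(n^{-1/2})$. By (A.5), the left side of (A.9) equals

$$\sqrt n\,\langle\epsilon,\phi^\perp\rangle_n+o_P(1),\qquad\text{where }\ \phi^\perp=\phi-J^\top\Sigma^+\!\int J\phi\,d\mu.$$

By the Lindeberg central limit theorem, this converges to a normal law with variance $\sigma^2\int(\phi^\perp)^2d\mu$. The variance is positive by (R3), which contradicts (A.9). □

*Proof of Theorem 2.2.* By Theorem 2.1 and (A.5), both versions of $\mathcal E_n$ equal

$$(S_n-\lambda\mathbf b)^\top\Sigma^+(S_n-\lambda\mathbf b)+o_P(\delta^2).$$

Moreover, $\sqrt nS_n$ converges in distribution to $N(0,\sigma^2\Sigma)$. By Lemma A.3, $\Sigma$ has rank $r_*$ and $\mathbf b$ is a non-zero vector in its range. All the claims follow. □

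### A.2. Proof of Theorem 3.1

We first treat transcendental $k$. Call a network *positive* on an open ball $O$ if all its hidden pre-activations are positive there. The next lemma adapts classical arguments from differential algebra, namely those behind the Kolchin–Ostrowski theorem [8] and Liouville's theorem [11].

**Lemma A.5.** *Let $k$ be transcendental. Consider a network that is positive on $O$ and has pairwise non-proportional rows in each hidden layer. Then the functions $h_j^l$, $0\le l\le L$, are algebraically independent over $\mathbb R$ on $O$.*

*Proof.* Work in the field of quotients of real analytic functions on $O$. Two non-zero elements with the same logarithmic partial derivatives have a constant ratio.

Let $F_{-1}=\mathbb R$, and let $F_l$ be generated over $F_{l-1}$ by the $h_j^l$. For $l\ge1$ we have $z_j^l\in F_{l-1}$ and

$$\partial_ih_j^l/h_j^l=k\,\partial_iz_j^l/z_j^l.$$

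By induction, each $F_l$ is closed under partial differentiation. For $l\ge1$, every *term* $c\,(\mathbf h^l)^\nu$, with $c\in F_{l-1}\setminus\{0\}$ and $\nu$ a multi-index, has its logarithmic derivatives in $F_{l-1}$.

We prove two statements by simultaneous induction.

$(A_l)$ The $h_j^l$ are algebraically independent over $F_{l-1}$.

$(B_l)$ If $\alpha_j\in k\mathbb Z[k]$ and $\prod_j(z_j^l)^{\alpha_j}\in F_{l-1}$, then all $\alpha_j$ are zero.

Statement $(A_0)$ is clear, and $(B_l)$ is needed only for $l\ge1$.

*$(B_l)$ implies $(A_l)$.* Suppose that a non-empty sum of terms with distinct multi-indices vanishes, and choose such a sum with as few terms as possible. It has at least two terms. Apply $\partial_i$, and subtract the original relation multiplied by the $i$th logarithmic derivative of its first term. The resulting relation is shorter, so all its coefficients vanish.

Hence all terms have the same logarithmic derivatives, and their ratios are constant. It follows that $(\mathbf h^l)^{\nu-\nu'}\in F_{l-1}$ for some $\nu\ne\nu'$. This contradicts $(B_l)$ with $\alpha=k(\nu-\nu')$.

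*$(A_{l-1})$, together with $(B_{l-1})$ if $l\ge2$, implies $(B_l)$.* By $(A_{l-1})$, the ring $\mathcal R=F_{l-2}[\mathbf h^{l-1}]$ is a polynomial ring with fraction field $F_{l-1}$. It is closed under differentiation. The $z_j^l$ are non-proportional linear forms, so they are pairwise non-associate irreducible elements of $\mathcal R$.

Suppose that the product in $(B_l)$ lies in $F_{l-1}$, and factor it as

$$\prod_j(z_j^l)^{\alpha_j}=s\prod_PP^{n_P},\qquad s\in F_{l-2}\setminus\{0\},\quad n_P\in\mathbb Z.$$

Here $P$ runs over finitely many non-associate irreducibles, including all the $z_j^l$. We choose them so that any $P$ associated with a variable $h_j^{l-1}$ is a real multiple of it. Put $\gamma_P=\alpha_j-n_P$ if $P=z_j^l$, and $\gamma_P=-n_P$ otherwise. Logarithmic differentiation gives

$$\sum_P\gamma_P\frac{\partial_iP}P=\frac{\partial_is}s\in F_{l-2}\qquad\text{for all }i.\tag{A.10}$$

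Clearing denominators shows that, if $\gamma_P\ne0$, then $P$ divides every $\partial_iP$ in $\mathcal R$.

For $l=1$ we have $\mathcal R=\mathbb R[\mathbf x]$, where this is impossible for a non-constant $P$. So all $\gamma_P$ vanish.

For $l\ge2$, differentiation multiplies each term of $P$ by an element of $F_{l-2}$, and so does not raise the degree. If $\gamma_P\ne0$, then $\partial_iP/P\in F_{l-2}$. Comparing coefficients shows that all terms of $P$ have the same logarithmic derivatives, and hence constant ratios. By $(A_{l-1})$, $P$ has only one term. Being irreducible, it is a multiple of a variable $h_j^{l-1}$.

Write $\gamma_j$ for the coefficient in (A.10) that corresponds to $h_j^{l-1}$, with $\gamma_j=0$ if there is none. Then (A.10) says that $\prod_j(z_j^{l-1})^{k\gamma_j}$ is a constant multiple of $s$. Since $k\gamma_j\in k\mathbb Z[k]$, statement $(B_{l-1})$ shows that all $\gamma_P$ vanish in this case too.

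In both cases $\alpha_j\in\mathbb Z\cap k\mathbb Z[k]$. This set is $\{0\}$ because $k$ is transcendental. □

**Lemma A.6.** *Let $k$ be transcendental. Two reduced networks of depth $L$ that are positive on $O$ and agree on $O$ have the same widths, and differ by a permutation and a rescaling.*

*Proof.* In each layer, group the pre-activations of both networks into classes of proportional functions on $O$, and choose one representative per class. The representatives form a positive network, since each is a linear combination of the activations of the representatives one layer below, or of the inputs. Its rows are pairwise non-proportional. By Lemma A.5, its activations in each layer are linearly independent.

Applied to each original network separately, Lemma A.5 shows that distinct neurons of a layer lie in distinct classes. Rescale both networks so that every pre-activation equals its representative.

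We now argue downwards from the common output. Suppose that the two networks have the same pre-activations in layer $l+1$. Each has a unique expansion in the representative activations of layer $l$. All columns are non-zero, so a representative belongs to a given network exactly when it occurs in one of these expansions. The networks therefore have the same neurons in layer $l$ and the same matrix $W^l$. At $l=0$, the independence of the coordinates determines $W^0$. □

**Lemma A.7.** *Let $k$ be transcendental, and let $\theta\in\mathcal B$ be reduced and positive on $O$. Then a rescaling $\theta_*$ of $\theta$ satisfies (R1) and (R2) with $O$ in place of $\mathcal X$. It also satisfies (R3) on $O$ if $m_{L-1}\ge2$.*

*Proof.* (R1). Let $\Theta\in\mathcal A$ satisfy $g_\Theta=g_\theta$ on $O$. Proceeding layer by layer, find a ball $O'\subset O$ on which every hidden pre-activation of $\Theta$ is analytic and is either identically zero or nowhere zero. If $f(t)=|t|^k$, change the signs of rows to make the non-zero ones positive. Now repeat the following operations, always giving priority to the first.

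1. Delete a neuron whose activation vanishes on $O'$ or whose column is zero. This strictly lowers the norm if the neuron is live.

2. Suppose that two neurons of a layer have rows $t_1\mathbf w$ and $t_2\mathbf w$, with $t_1,t_2>0$, and columns $\mathbf v_1$ and $\mathbf v_2$. Put $t=(t_1^2+t_2^2)^{1/2}$. Replace them by one neuron with row $t\mathbf w$ and column $\mathbf v=(t_1/t)^k\mathbf v_1+(t_2/t)^k\mathbf v_2$. This strictly lowers the norm, because $k>1$ gives
$$\|\mathbf v\|^2\le\big((t_1/t)^{2k}+(t_2/t)^{2k}\big)\big(\|\mathbf v_1\|^2+\|\mathbf v_2\|^2\big)<\|\mathbf v_1\|^2+\|\mathbf v_2\|^2.$$

Both operations preserve the function on $O'$. This function is non-zero by Lemma A.5, so no layer becomes empty. The process ends with a reduced network that is positive on $O'$. By Lemma A.6, it is a permutation of some $R_u\theta$. Therefore

$$\|\Theta\|\ge\|R_u\theta\|,\quad\text{with equality only if }\Theta\text{ is a relabelling of }R_u\theta.\tag{A.11}$$

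The set $\{\Theta\in\mathcal A:g_\Theta=g_\theta\text{ on }O\}$ is closed and contains all rescalings of $\theta$. Applying (A.11) to an element of least norm shows that

$$u\mapsto\|R_u\theta\|^2=\sum_{l,i,j}(W_{ij}^l)^2\exp\big(2(u_i^{l+1}-ku_j^l)\big)$$

attains its minimum. This function is strictly convex. Indeed, a null vector $u$ of its Hessian satisfies $u_i^{l+1}=ku_j^l$ whenever $W_{ij}^l\ne0$, and so vanishes because $u^0=0$ and all rows are non-zero. Let $\theta_*$ be the unique minimizing rescaling. Then (A.11) gives (R1).

(R2). Let a dot denote differentiation at $\theta_*$ in a direction $\dot\theta$ with $J^\top\dot\theta=0$ on $O$. Use the fields $F_l$ of the teacher. For $1\le l\le L$, put $u_j^l=\dot z_j^l/z_j^l$, and put $u^0=0$. Then

$$\dot z_i^{l+1}=\sum_j\big(\dot W_{ij}^l+kW_{ij}^lu_j^l\big)h_j^l,\tag{A.12}$$

and upward induction gives $u_j^l\in F_{l-1}$.

Suppose that $\dot z_i^{l+1}=u_i^{l+1}z_i^{l+1}$ with constants $u_i^{l+1}$. This holds for $l=L$ with $u^{L+1}=0$. The $h_j^l$ are linearly independent over $F_{l-1}$, so (A.12) gives

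$$\dot W_{ij}^l=(u_i^{l+1}-ku_j^l)W_{ij}^l.$$

For $l\ge1$, column $j$ is non-zero, so $u_j^l$ is constant. Downward induction shows that $\dot\theta\in T$.

(R3). If $m_{L-1}\ge2$, perturb a row of $W^{L-1}$ to a vector $\mathbf w$ that is proportional to none of its rows, with $\mathbf w^\top\mathbf h^{L-1}>0$ on a smaller ball. By Lemma A.5, $f(\mathbf w^\top\mathbf h^{L-1})$ is transcendental over the teacher's field $F_L$ on that ball. By (A.12), the components of $J$ lie in $F_L$. □

*Proof of Theorem 3.1.* Fix $\mathcal A$ and the type of activation. Let $\mathsf P(k)$ be the following statement:

> For all widths $m_l\le p_l$, every reduced $\theta$ with these widths, and every open ball $O$ (on which $\theta$ is positive, if $f(t)=t_+^k$), the conclusions of Lemma A.7 hold.

For transcendental $k>1$ and $f(t)=t_+^k$, this is Lemma A.7. For $f(t)=|t|^k$, we can make $\theta$ positive on a smaller ball by changing the signs of rows. Indeed, once the layers below $l$ are positive, Lemma A.5 shows that each $z_j^l$ is a non-zero analytic function, so it has a constant sign on a smaller ball. Conditions (R1)–(R3) are invariant under relabelling and persist when the set of inputs is enlarged. Thus $\mathsf P(k)$ holds for every transcendental $k>1$.

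We now use Wilkie's theorem [20]: every subset of $\mathbb R$ that is first-order definable in $(\mathbb R,+,\cdot,<,\exp)$ is a finite union of points and intervals. Since $t^k=\exp(k\log t)$ for $t>0$, the networks and their gradients are definable jointly in $k$, the weights and the input. The statement $\mathsf P(k)$ quantifies over finitely many real variables and finitely many choices of widths and relabellings.

Hence $E=\{k>1:\mathsf P(k)\text{ fails}\}$ is definable. It contains only algebraic numbers, so it contains no interval and is finite. Finally, Assumption 3.1 provides a ball $O\subset\mathcal X$ to which $\mathsf P(k)$ applies. □

### A.3. Proof of Proposition 3.1

We use the following observation. Suppose that finitely many functions, each analytic off a hyperplane through the origin, sum to zero on $\mathcal X$. If a hyperplane $H$ meets the interior of $\mathcal X$, it contains an interior point lying on none of the other hyperplanes. The sum of the functions attached to $H$ is then analytic at that point.

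A neuron that contributes $b\,f(\mathbf u^\top\mathbf x)$, with $\|\mathbf u\|=1$ and $b\ne0$, has squared norm at least

$$\min_{t>0}\,(t^2+b^2t^{-2k})=c_k|b|^q,\qquad q=2/(k+1).$$

Equality holds for exactly one scaling. Let $\theta_*$ use this scaling for every neuron.

Let $g_\Theta=\sum_ib_if(\mathbf u_i^\top\mathbf x)$ equal $g_*$ on $\mathcal X$, where the $\mathbf u_i$ are unit vectors. For fixed $j$, let $b^\pm$ be the sum of the $b_i$ with $\mathbf u_i=\pm\mathbf w_j$. By the observation, $(b^+-a_j)t_+^k+b^-(-t)_+^k$ is analytic at $t=0$.

For non-integer $k$, this means $b^+=a_j$ and $b^-=0$. For integer $k$, it means $b^+-(-1)^kb^-=a_j$. Since $q<1$, in both cases

$$\sum_{i:\,\mathbf u_i=\pm\mathbf w_j}|b_i|^q\ge|a_j|^q,$$

with equality only if exactly one of these $b_i$ is non-zero.

Suppose now that $\|\Theta\|\le\|\theta_*\|$. Then $\Theta$ has exactly one live neuron for each $j$, optimally scaled, and no others. That neuron is either the teacher's or, for integer $k$, the one that contributes

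$$-(-1)^ka_jf(-\mathbf w_j^\top\mathbf x)=a_jf(\mathbf w_j^\top\mathbf x)-a_j(\mathbf w_j^\top\mathbf x)^k.$$

The hypothesis on subsums excludes the second possibility. This proves (R1).

Let $(\mathbf r_j,v_j)$ be the neurons of $\theta_*$. Then

$$J^\top\dot\theta=\sum_j(\mathbf r_j^\top\mathbf x)_+^{k-1}\,(\dot v_j\mathbf r_j+kv_j\dot{\mathbf r}_j)^\top\mathbf x.$$

If this vanishes on $\mathcal X$, each summand is analytic at a point of its hyperplane and is zero on one side of it. Hence $\dot v_j\mathbf r_j+kv_j\dot{\mathbf r}_j=0$ for all $j$, that is, $\dot\theta\in T$. This proves (R2).

Finally, choose $\mathbf w$ proportional to no $\mathbf w_j$ and such that $\mathbf w^\perp$ meets the interior of $\mathcal X$. Then $f(\mathbf w^\top\mathbf x)$ fails to be analytic at an interior point where $J$ is analytic. This proves (R3). □
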